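# Optimal Memory in Uniformity and Identity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A tester with bounded memory is often modeled as a finite-state machine that reads an unlimited stream of samples. Berg, Ordentlich and Shayevitz (2022) showed that testing uniformity on $n$ symbols at distance $\varepsilon$ takes between $\Omega(n+1/\varepsilon)$ and $O(n\log n/\varepsilon)$ states. We close this gap by improving both bounds. The answer is $\Theta(n+\sqrt n/\varepsilon)$, for deterministic and randomized machines alike. For randomized machines we also determine the dependence on the error probability, and we extend the result to identity testing of distributions and of Markov chains. The lower bound rests on a second-moment estimate for random directed spanning trees that holds for all roots at once.

## 1 Introduction

The finite-memory model of Hellman and Cover (1970) measures a statistical problem by the number of states needed to solve it. A machine reads one sample at a time, updates its state by a fixed rule, and displays a verdict that depends on the state alone. Samples are unlimited, and the verdict must be correct most of the time in the long run.

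For two simple hypotheses the optimal randomized machine is known. For uniformity testing, the basic composite problem, even the order of the number of states has been open. Consider a circuit that monitors a random number generator with $n$ outputs and must raise an alarm when their law is $\varepsilon$-far from uniform. Berg, Ordentlich and Shayevitz (2022) built such a monitor with $O(n\log n/\varepsilon)$ states and proved that $\Omega(n+1/\varepsilon)$ are necessary. At $\varepsilon=1/n$ these bounds place the answer between $n$ and $n^2\log n$.

We show that it is $n^{3/2}$. In general, a randomized machine with error probability $\delta$ needs

$$
\Theta\!\left(n+\frac{\sqrt{n\log(1/\delta)}+\log(1/\delta)}{\varepsilon}\right)
$$

states (Theorem 3). A deterministic machine attains the same order for every fixed $\delta$, and more generally for $\delta\ge\exp(-n/\ln^2 n)$.

The upper bound runs a race between two rare patterns in the stream (§4). The ratio of their probabilities is a product of hyperbolic cosines, one for each symbol. Small deviations at different symbols therefore accumulate, although the machine never tests any one symbol reliably.

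The lower bound studies the log-odds of the verdict as a function of the input distribution (§5). Its second derivatives are differences of variances of symbol counts in random spanning trees of the machine. We bound these variances through edge weights that sum to less than twice the number of states. The log-odds thus have little upward curvature in most coordinates, and this yields a far distribution that the machine fails to reject.

The results carry over to dependent data. Identity testing of a Markov chain on $n$ symbols from a single trajectory takes $\Theta(n^2+n/\varepsilon)$ states in the worst case (§6).

## 2 Related Work

**Finite-memory inference.** Hellman and Cover (1970) determined the optimal error for two simple hypotheses, and their bound is the source of our term $\log(1/\delta)/\varepsilon$. Berg, Ordentlich and Shayevitz (2020) analyse deterministic machines that race two runs of symbols, and our testers elaborate that device. The closest work is Berg, Ordentlich and Shayevitz (2022), whose bounds are, to our knowledge, the best previously known. The $\Omega(n)$ bound is theirs, and we include a short version of their linear-algebraic argument.

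**Distribution testing.** Without a memory constraint, identity testing takes $\Theta((\sqrt{n\log(1/\delta)}+\log(1/\delta))/\varepsilon^2)$ samples (Paninski, 2008; Diakonikolas et al., 2018). The optimal number of states is therefore of the order of $n$ plus $\varepsilon$ times the optimal number of samples. Diakonikolas et al. (2019) study trade-offs between samples and bits of memory. We use Paninski's paired perturbations, chosen here as a function of the machine. We also use the smoothing and splitting of symbols from Goldreich (2016) and Diakonikolas and Kane (2016). Daskalakis, Dikkala and Gravin (2018) and Wolfer and Kontorovich (2020) study the trajectory length needed to test a Markov chain when memory is unrestricted.

**Spanning trees and networks.** Leighton and Rivest (1986) used the Markov chain tree theorem to prove finite-memory lower bounds for estimating the bias of a coin. We use its last-exit form (Anantharam and Tsoucas, 1989; Broder, 1989; Aldous, 1990). Lemma 7 combines it with Foster's theorem (Foster, 1949) and with the known fact that symmetrizing a chain cannot increase its capacities (see Gaudillière and Landim, 2014). Moving half the coordinates to the boundary of a cube is analogous to partial colouring in discrepancy theory (Spencer, 1985).

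## 3 Preliminaries

Throughout, $n\ge2$, $0<\varepsilon\le1/4$, $0<\delta\le1/3$ and $L=\ln(1/\delta)$. We write $u$ for the uniform distribution on $[n]$ and $\mathrm{TV}$ for total variation distance. All implied constants are absolute.

### 3.1 Finite-state testers

**Definition 1 (Machine).** A machine consists of a set $V$ of $S$ states, an initial state $s_0$, a stochastic matrix $T_x$ on $V$ for each $x\in[n]$, and a partition $V=V_{\rm acc}\cup V_{\rm rej}$. On reading $x$ in state $v$, it moves to $v'$ with probability $T_x(v,v')$, using fresh randomness. It is *deterministic* if all these probabilities are $0$ or $1$.

On independent samples from $p$, the states $M_t$ form a Markov chain with matrix $K_p=\sum_xp_xT_x$. Hence the following limit exists:

$$
\mathrm{rej}(p)=\lim_{t\to\infty}\frac1t\sum_{i=1}^t\mathbb P(M_i\in V_{\rm rej}).
$$

**Definition 2 (Tester).** A machine is a *tester for $q$* if $\mathrm{rej}(q)\le\delta$ and $\mathrm{rej}(p)\ge1-\delta$ for every $p$ with $\mathrm{TV}(p,q)\ge\varepsilon$.

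**Theorem 3 (Memory complexity).** *Let $\sigma=n+(\sqrt{nL}+L)/\varepsilon$.*

1. *Every tester for $u$ has $\Omega(\sigma)$ states.*
2. *Every distribution $q$ on $[n]$ has a tester with $O(\sigma)$ states.*
3. *There is a deterministic tester for $u$ with $O(\sigma+L\ln n/\varepsilon)$ states.*

The extra term in part 3 does not change the order when $\delta$ is fixed or when $L\le n/\ln^2n$.

### 3.2 Spanning trees of a machine

Call a machine *irreducible* if $K_u$ is irreducible. Fix such a machine and a fully supported $p$, and let $\pi$ be the stationary law of $K_p$.

An *edge* is a triple $e=(v,x,v')$ with $v\ne v'$ and $T_x(v,v')>0$. It has tail $v$, label $x$ and weight $w_e=p_xT_x(v,v')$. A *tree rooted at $s$* consists of one outgoing edge at each state other than $s$, with no cycle. Its weight is the product of its edge weights. Let $Z_s(p)$ be the total weight of these trees, and let $\mu_s$ be the law that selects one in proportion to its weight.

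**Theorem 4 (Markov chain tree theorem; Anantharam and Tsoucas, 1989).** *We have $\pi(s)=Z_s/\sum_vZ_v$. Moreover, run the stationary chain over times $t\le0$ and condition on $M_0=s$. The edges by which the chain last left the states other than $s$ form a tree with law $\mu_s$.*

The theorem is usually stated without labels. The labelled form follows because, in both descriptions, the labels given the unlabelled edges are independent with probabilities proportional to $w_e$.

Each $Z_s$ is a homogeneous polynomial of degree $S-1$ with nonnegative coefficients. Therefore, if $\lambda_-\le p'_x/p_x\le\lambda_+$ for all $x$, then

$$
\lambda_-^{S-1}\le Z_s(p')/Z_s(p)\le\lambda_+^{S-1}.\tag{1}
$$

When $V_{\rm acc}$ and $V_{\rm rej}$ are both nonempty, the log-odds of rejection are

$$
F(p)=\ln\frac{\mathrm{rej}(p)}{1-\mathrm{rej}(p)}=\ln\sum_{s\in V_{\rm rej}}Z_s(p)-\ln\sum_{s\in V_{\rm acc}}Z_s(p).\tag{2}
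$$

## 4 Testing by a Race

### 4.1 Gates and trials

**Definition 5 (Gate and trial).** A *gate* is a fragment of a machine with one entry state and two exits, success and failure, which it leaves in finite mean time. It is *fair* if it succeeds with probability $1/2$. A *trial* is an acyclic network of gates, again with one entry and two exits.

Exits are transitions, so connecting gates costs no states. Every occurrence of a gate is a separate copy, and successive runs read fresh samples. We write $AB$ for the trial that runs $A$ and then $B$, failing as soon as either fails, and $A^k$ for $k$ copies in series.

Suppose we are given:

- pairs of trials $(A_j,B_j)$ with success probabilities $\alpha_j,\beta_j>0$;
- a fair gate $\mathsf{Coin}$;
- a fair gate $\mathsf{Pace}$ whose mean duration $\tau$ is at least that of every other gate.

Put $b=\lceil\log_2(4/\delta)\rceil$. The trial $\mathsf{Up}$ first runs $\mathsf{Coin}^b$. Then, for each $j$ in turn, it uses a $\mathsf{Coin}$ to choose between $A_j^2$ and $B_j^2$ and runs the chosen trial. It succeeds if $\mathsf{Coin}^b$ and all the chosen trials succeed. The trial $\mathsf{Down}$ runs all the $A_jB_j$ in series. Their success probabilities are

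$$
U=2^{-b}\prod_j\frac{\alpha_j^2+\beta_j^2}{2},\qquad D=\prod_j\alpha_j\beta_j .
$$

Writing $\psi=\ln\cosh$, we obtain

$$
U/D=2^{-b}e^{\Phi},\qquad \Phi=\sum_j\psi\big(\ln(\alpha_j/\beta_j)\big).
$$

Let $\Gamma$ be the total number of gates in $\mathsf{Up}$ and $\mathsf{Down}$, and let $\ell=\lceil\log_2\Gamma\rceil\ge2$. The *race machine* has two modes. In the accepting mode it repeats $\mathsf{Pace}^\ell\,\mathsf{Up}$, and in the rejecting mode it repeats $\mathsf{Pace}^\ell\,\mathsf{Down}$. It changes mode whenever an attempt succeeds. Each state carries the verdict of its mode, and the machine starts in the rejecting mode.

**Proposition 6 (Race).** *If $\Phi\le\ln(5/4)$, the rejection rate of the race machine is at most $\delta$. If $\Phi\ge5L$, it is at least $1-\delta$.*

*Proof.* In one attempt, the mean time spent in $\mathsf{Pace}^\ell$ is $\sum_{i<\ell}2^{-i}\tau\in[\tau,2\tau]$. The remainder is reached with probability $2^{-\ell}\le1/\Gamma$ and then has mean duration at most $\Gamma\tau$. So the mean durations $t_U,t_D$ of an attempt in the two modes lie in $[\tau,3\tau]$.

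By Wald's identity, the mean sojourns in the accepting and rejecting modes are $2^\ell t_U/U$ and $2^\ell t_D/D$. The renewal-reward theorem gives

$$
\frac{\mathrm{rej}}{1-\mathrm{rej}}=\frac{t_D}{t_U}\,2^{-b}e^\Phi\in\Big[\frac{\delta}{24}e^\Phi,\ \frac{3\delta}{4}e^\Phi\Big].
$$

The first claim follows at once. For the second, $24\le\delta^{-3}$ shows that the odds are at least $1/\delta$. ∎

We record two elementary estimates. The function $\psi$ is even and convex, and $\psi(z)\ge|z|-\ln2$. For $z\ge0$ we have $\psi'(z)=\tanh z\ge\frac23\min(z,1)$, so $\psi(z)\ge\frac13\min(z^2,z)$. Consequently

$$
k=\Big\lceil\frac4\varepsilon\max\Big(\sqrt{15L/n},\ 15L/n\Big)\Big\rceil
\quad\text{satisfies}\quad n\,\psi(k\varepsilon/4)\ge5L,\qquad nk=O(\sigma).\tag{3}
$$

Next, for fully supported $p$ and $q$, summing $q_x\ln(q_x/p_x)\ge q_x-p_x$ over the symbols with $p_x<q_x$ gives

$$
\sum_xq_x\,|\ln(p_x/q_x)|\ge\mathrm{TV}(p,q).\tag{4}
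$$

### 4.2 A randomized identity tester

*Proof of Theorem 3, part 2.* Let $p'=(p+u)/2$, $q'=(q+u)/2$ and $\theta_x=\ln(p'_x/q'_x)$. The one-state gate $\mathsf{Is}_x$ reads a symbol $y$ and succeeds with probability $(\mathbf 1[y=x]+1/n)/2$. Its overall success probability is $p'_x$. A *constant gate* reads a symbol, ignores it, and succeeds with a prescribed probability. We use constant gates for $\mathsf{Coin}$ and $\mathsf{Pace}$, so every gate lasts one step.

For each $x$, pair $\mathsf{Is}_x^k$ with the constant gate of probability $(q'_x)^k$, and include this pair $m_x=\lceil nq'_x\rceil$ times. There are at most $2n$ pairs, so the machine has $O(nk+L)=O(\sigma)$ states. Here $\Phi=\sum_xm_x\psi(k\theta_x)$.

If $p=q$, then $\Phi=0$. If $\mathrm{TV}(p,q)\ge\varepsilon$, then (4) gives $\sum_xm_x|\theta_x|\ge n\,\mathrm{TV}(p',q')\ge n\varepsilon/2$. Pad the sum to $2n$ terms with zeros. Jensen's inequality and (3) give $\Phi\ge2n\,\psi(k\varepsilon/4)\ge5L$, and Proposition 6 applies. ∎

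### 4.3 A deterministic uniformity tester

Without constant gates, we compare every symbol with symbol $1$ and calibrate symbol $1$ against coins extracted from the stream.

*Proof of Theorem 3, part 3.* Now $\mathsf{Is}_x$ reads one symbol and succeeds exactly when it is $x$. For $\mathsf{Coin}$ and $\mathsf{Pace}$ we use the three-state gate of von Neumann (1951). It reads two symbols, succeeds if only the first equals $1$, fails if only the second does, and otherwise starts again.

Put $a=\lceil14L/\varepsilon\rceil$ and $a'=\lceil a\log_2n\rceil$. Use the pairs $(\mathsf{Is}_x^k,\mathsf{Is}_1^k)$ for $x\in[n]$, followed by the pair $(\mathsf{Is}_1^a,\mathsf{Coin}^{a'})$. The machine has $O(nk+a'+L)=O(\sigma+L\ln n/\varepsilon)$ states.

If some $p_x$ is zero, then $\mathsf{Down}$ never succeeds and the machine rejects forever. This is permitted, since $p\ne u$.

Otherwise the coin is fair, with finite mean duration at least $2$. Put $\theta_x=\ln(np_x)$ and $\gamma=a'\ln2-a\ln n\in[0,\ln2)$. Then

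$$
\Phi=\sum_x\psi\big(k(\theta_x-\theta_1)\big)+\psi(a\theta_1+\gamma).
$$

At $p=u$ this is at most $\psi(\ln2)=\ln(5/4)$. Suppose that $\mathrm{TV}(p,u)\ge\varepsilon$, so that $\sum_x|\theta_x|\ge n\varepsilon$ by (4).

- If $|\theta_1|\ge\varepsilon/2$, the last term is at least $a\varepsilon/2-2\ln2\ge5L$.
- If $|\theta_1|<\varepsilon/2$, then $\sum_x|\theta_x-\theta_1|\ge n\varepsilon/2$. Jensen's inequality and (3) give $\Phi\ge n\,\psi(k\varepsilon/2)\ge5L$.

Proposition 6 completes the proof. ∎

Both testers also meet the error bound without time averaging. The randomized machine can return to its initial state in one step. Under a fully supported $p$, the deterministic machine can return in $2$ steps and in $2\ell+1$ steps. Both chains are therefore aperiodic.

## 5 The Lower Bound

### 5.1 Edge weights that serve every root

Fix an irreducible machine and a fully supported $p$. Write $\mu_s(e)$ for the probability that the random tree contains $e$, and $\mu_s(e,f)$ for the probability that it contains both $e$ and $f$.

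**Lemma 7 (Dominating weights).** *There are numbers $r_e\ge0$ with $\sum_er_e=2(S-1)$ such that $\mu_s(e)\le r_e$ for every edge $e$ and every root $s$.*

*Proof.* For $e=(v,x,v')$ put $c_e=\pi(v)w_e$ and $\chi_e=\mathbf 1_{v'}-\mathbf 1_v\in\mathbb R^V$. Define

$$
\Lambda=\tfrac12\sum_ec_e\,\chi_e\chi_e^\top,\qquad r_e=c_e\,\chi_e^\top\Lambda^+\chi_e,
$$

where $\Lambda^+$ is the pseudoinverse. The matrix $\Lambda$ is the Laplacian of a connected graph, so $\sum_er_e=2\operatorname{tr}(\Lambda^+\Lambda)=2(S-1)$.

Fix $e=(v,x,v')$. If $s=v$ then $\mu_s(e)=0$, so assume $s\ne v$. For $t\ge1$, let $E_{e,t}$ be the event that the stationary chain takes $e$ from time $-t$ to time $-t+1$ and avoids $v$ at times $-t+1,\dots,0$. These events are disjoint, and their union is the event that the last-exit tree contains $e$.

Let $G(y,y')$ be the expected number of visits to $y'$ before hitting $v$, starting from $y$ and counting time zero. Theorem 4 gives

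$$
\mu_s(e)=\sum_{t\ge1}\frac{\mathbb P(E_{e,t},\,M_0=s)}{\pi(s)}=\frac{c_e\,G(v',s)}{\pi(s)}.
$$

Let $G^*$ be the same function for the time-reversed chain. Reversing paths gives $\pi(y)G(y,y')=\pi(y')G^*(y',y)$. The strong Markov property gives $G^*(s,v')\le G^*(v',v')=G(v',v')$. Therefore

$$
\mu_s(e)=\frac{c_e\,G^*(s,v')}{\pi(v')}\le\frac{c_e\,G(v',v')}{\pi(v')}.\tag{5}
$$

Let $h(y)$ be the probability of hitting $v'$ before $v$ from $y$. Then $h(v')=1$, $h(v)=0$, and $h=K_ph$ elsewhere. The chain started at $v'$ reaches $v$ before returning with probability $1-(K_ph)(v')=1/G(v',v')$. By stationarity,

$$
h^\top\Lambda h=\sum_y\pi(y)\,h(y)\,\big(h-K_ph\big)(y)=\frac{\pi(v')}{G(v',v')}.
$$

Since $\chi_e$ lies in the range of $\Lambda$, the Cauchy–Schwarz inequality gives

$$
1=(\chi_e^\top h)^2\le(\chi_e^\top\Lambda^+\chi_e)(h^\top\Lambda h).
$$

The right side of (5) equals $c_e/(h^\top\Lambda h)$, so it is at most $r_e$. ∎

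Edges of a directed tree can be strongly positively correlated, as they are along the runs of §4. Because the weights serve every root, they control these correlations as well.

**Lemma 8 (Second moment).** *Let $\mathcal E$ be a set of edges, $R=\sum_{e\in\mathcal E}r_e$, and $N$ the number of tree edges in $\mathcal E$. Then $\mathbb E_{\mu_s}[N^2]\le R+2R^2$ for every root $s$.*

*Proof.* Let $e\ne f$, and let $v$ be the tail of $e$. Suppose that both edges lie in the last-exit tree, that $E_{e,t}$ occurs, and that the last exit through $f$ precedes the one through $e$. Then $f$ also lies in the last-exit tree of the path up to time $-t$.

The event $E_{e,t}\cap\{M_0=s\}$ forces $M_{-t}=v$ and depends only on the path from time $-t$ onwards. By the Markov property and Theorem 4, the tree at time $-t$ has conditional law $\mu_v$ given this event. Summing over $t$, this order of the two exits has probability at most $\mu_s(e)\mu_v(f)\le r_er_f$, given $M_0=s$.

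The other order is symmetric, so $\mu_s(e,f)\le2r_er_f$. Hence

$$
\mathbb E_{\mu_s}[N^2]=\sum_{e\in\mathcal E}\mu_s(e)+\sum_{\substack{e,f\in\mathcal E\\ e\ne f}}\mu_s(e,f)\le R+2R^2.\qquad∎
$$

### 5.2 A far distribution with small odds

Let $\mathcal P$ be the set of distributions with $p_x\ge1/(4n)$ for all $x$. Let $m=\lfloor n/2\rfloor$, so that $m\ge n/3$.

**Proposition 9 (Curvature bound).** *Let $\varepsilon\le1/10$. For every irreducible machine with $S\ge n/2$ states and both verdicts, there is $p\in\mathcal P$ with*

$$
\mathrm{TV}(p,u)\ge\varepsilon\qquad\text{and}\qquad F(p)-F(u)\le6912\,S^2\varepsilon^2/n .
$$

*Proof.* Put $\eta=8\varepsilon$. For $z\in[-\eta,\eta]^m$, give symbols $2j-1$ and $2j$ the weights $e^{z_j}$ and $e^{-z_j}$, and give weight $1$ to the last symbol if $n$ is odd. Let $p^z$ be the normalized distribution. The normalizer is at most $n\cosh\eta$, so $p^z_x\ge e^{-\eta}/(n\cosh\eta)\ge1/(4n)$. Write $\phi(z)=F(p^z)$.

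By homogeneity the normalizer cancels in (2). The weight of a tree then depends on $z_j$ only through the factor $e^{z_j\Delta_j}$, where $\Delta_j$ is its number of edges labelled $2j-1$ minus its number labelled $2j$. Differentiating twice gives

$$
\partial_j^2\phi=\operatorname{Var}_{\rm rej}(\Delta_j)-\operatorname{Var}_{\rm acc}(\Delta_j).
$$

The variances are taken under mixtures of the laws $\mu_s$ at $p^z$, over rejecting and accepting roots respectively.

Apply Lemma 7 at $p^z$, and let $R_j(z)$ be the sum of $r_e$ over the edges labelled $2j-1$ or $2j$. The number of such edges in the tree is at least $|\Delta_j|$, so Lemma 8 yields

$$
\partial_j^2\phi(z)\le R_j(z)+2R_j(z)^2,\qquad\sum_jR_j(z)<2S .
$$

Call $j$ *light at $z$* if $R_j(z)\le4S/m$. At every $z$, more than $m/2$ indices are light. Since $S\ge m$, each light index satisfies $\partial_j^2\phi(z)\le c$, where $c=36S^2/m^2$.

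Let $z^*$ minimize $\phi(z)-c\|z\|_2^2$ over the cube. If $j$ is light at $z^*$, the second derivative of this function in coordinate $j$ is at most $-c<0$ there. That coordinate cannot be interior, so $|z^*_j|=\eta$.

Thus in more than $m/2$ pairs the two probabilities differ by at least $2\tanh(\eta)/n$. Each such pair contributes at least that much to $\|p^{z^*}-u\|_1$, and so

$$
\mathrm{TV}(p^{z^*},u)\ge\frac{m\tanh\eta}{2n}\ge\frac{\tanh(8\varepsilon)}6\ge\varepsilon .
$$

The last step uses the concavity of $\tanh$ and $\tanh(0.8)>0.6$. Finally, comparing $z^*$ with $0$ gives

$$
\phi(z^*)-\phi(0)\le c\,m\eta^2=2304\,S^2\varepsilon^2/m\le6912\,S^2\varepsilon^2/n.\qquad∎
$$

### 5.3 Completing the bound

The following reduction is proved in Appendix S1.

**Lemma 10 (Irreducible reduction).** *Every tester for $u$ yields an irreducible machine, with both verdicts and no more states, such that $F(p)-F(u)\ge L$ for all $p\in\mathcal P$ with $\mathrm{TV}(p,u)\ge\varepsilon$.*

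*Proof of Theorem 3, part 1.* Take the machine of Lemma 10, and let $S$ be its number of states. We bound $S$ by each term of $\sigma$ in turn.

*The term $n$* (Berg, Ordentlich and Shayevitz, 2022). Let $\pi$ be the stationary law of $K_u$. The polytope $\{p\ge0:\sum_xp_x\,\pi T_x=\pi\}$ contains $u$ and consists of probability vectors. It is defined by $S$ equations, so it has a vertex $p^\circ$ with at most $S$ nonzero coordinates. The midpoint $p=(u+p^\circ)/2$ lies in $\mathcal P$ and also has stationary law $\pi$, so $F(p)=F(u)$. Hence $(1-S/n)/2\le\mathrm{TV}(p,u)<\varepsilon\le1/4$, which gives $S>n/2$.

*The term $L/\varepsilon$* (Hellman and Cover, 1970). Give the two symbols of each of the $m$ pairs the probabilities $(1\pm3\varepsilon)/n$, and give any remaining symbol $1/n$. This distribution lies in $\mathcal P$, at distance $3\varepsilon m/n\ge\varepsilon$ from $u$. By (1) and (2),

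$$
L\le S\ln\frac{1+3\varepsilon}{1-3\varepsilon}\le8\varepsilon S.
$$

The last step uses convexity on $[0,1/4]$ and $\ln7<2$.

*The term $\sqrt{nL}/\varepsilon$.* If $\varepsilon\le1/10$, Proposition 9 gives $L\le6912\,S^2\varepsilon^2/n$, so $S\ge\sqrt{nL}/(84\varepsilon)$. If $\varepsilon>1/10$, the previous two bounds give $n<2S$ and $L\le2S$, so $\sqrt{nL}/\varepsilon\le20S$. ∎

## 6 Markov Sources

Let $P$ be a known irreducible transition matrix on $[n]$ with stationary law $\nu$. The machine now reads a trajectory $X_1,X_2,\dots$ of an unknown chain $Q$, one symbol at a time. It has no access to the previous symbol unless it stores it. Define

$$
\mathrm{dist}(P,Q)=\sum_x\nu(x)\,\mathrm{TV}\big(P(x,\cdot),Q(x,\cdot)\big).
$$

The product process $(M_t,X_t)$ is a finite Markov chain, so the rejection rate exists. A *tester for $P$* has rate at most $\delta$ when $Q=P$ and at least $1-\delta$ when $\mathrm{dist}(P,Q)\ge\varepsilon$, for every law of $X_1$. The chain $Q$ may be reducible or mix arbitrarily slowly.

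**Theorem 11 (Markov identity testing).** *Let $n\ge3$, $\varepsilon\le1/8$ and $\sigma'=n^2+(n\sqrt L+L)/\varepsilon$. Every irreducible $P$ has a tester with $O(\sigma')$ states. For some irreducible $P$, every tester has $\Omega(\sigma')$ states.*

Appendix S2 gives the proof. For the upper bound, a gate samples a row of $Q$ by waiting for the corresponding symbol, which costs a constant number of states. For the lower bound, a bipartite chain encodes independent samples on $\Theta(n^2)$ symbols.

## 7 Limitations

Memory is counted in states. In bits, the earlier bounds and ours are all of order $\log(n/\varepsilon)$ for fixed $\delta$. Our testers wait for exponentially rare patterns, so the upper bounds say nothing about machines restricted to polynomially many samples. The lower bound requires an update rule that does not vary with time. When $\ln(1/\delta)$ exceeds $n/\ln^2n$, the bounds for deterministic machines differ by a factor of up to $\ln n$. The testers for general distributions and for Markov chains are randomized, and their optimality is in the worst case over the reference.

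## 8 Conclusion

Uniformity testing with constant error takes $\Theta(n+\sqrt n/\varepsilon)$ states, which closes the gap left by Berg, Ordentlich and Shayevitz (2022). The two bounds meet because a machine with $S\ge n$ states can give its log-odds curvature of order $(S/n)^2$ in every coordinate, and cannot exceed that order in most of them. The optimal number of states under a polynomial sample budget is not determined here.

## References

- D. Aldous. The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM J. Discrete Math.*, 1990.
- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.*, 1989.
- T. Berg, O. Ordentlich and O. Shayevitz. Binary hypothesis testing with deterministic finite-memory decision rules. *ISIT*, 2020.
- T. Berg, O. Ordentlich and O. Shayevitz. On the memory complexity of uniformity testing. *COLT*, 2022. arXiv:2206.09395.
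- A. Broder. Generating random spanning trees. *FOCS*, 1989.
- C. Daskalakis, N. Dikkala and N. Gravin. Testing symmetric Markov chains from a single trajectory. *COLT*, 2018. arXiv:1704.06850.
- I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.
- I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
- I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- R. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.
- A. Gaudillière and C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab. Theory Related Fields*, 2014.
- O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, 2016.
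- M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- F. T. Leighton and R. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inform. Theory*, 1986.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.
- J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.
- J. von Neumann. Various techniques used in connection with random digits. *NBS Appl. Math. Ser.*, 1951.
- G. Wolfer and A. Kontorovich. Minimax testing of identity to a reference ergodic Markov chain. *AISTATS*, 2020. arXiv:1902.00080.

# Supplementary Materials

## S1 Proof of Lemma 10

Delete the states that cannot be reached from $s_0$. Both verdicts remain, since the tester sometimes accepts and sometimes rejects. For $0<\kappa<1$, let the machine jump to $s_0$ with probability $\kappa$ at each step and otherwise move as before. The new machine is irreducible, with rejection rate

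$$
\mathrm{rej}_\kappa(p)=\kappa\sum_{t\ge0}(1-\kappa)^t\,\mathbb P(M_t\in V_{\rm rej}),
$$

where $M_t$ is the original chain. Convergence of Cesàro means implies convergence of Abel means, so $\mathrm{rej}_\kappa(p)\to\mathrm{rej}(p)$ as $\kappa\to0$.

By (1) and Theorem 4, replacing $p$ by $p'$ changes every stationary probability by a factor of at most $(\lambda_+/\lambda_-)^{S-1}$, for every $\kappa$. The functions $\mathrm{rej}_\kappa$ are therefore equicontinuous on the compact set $\mathcal P$, and they converge uniformly there.

Since $\delta\le1/3$, we have $(1-\delta)^2>\delta$, that is, $2\ln\frac{1-\delta}{\delta}>L$. Choose $\delta'>\delta$ with $2\ln\frac{1-\delta'}{\delta'}\ge L$. For small $\kappa$, we have $\mathrm{rej}_\kappa(u)\le\delta'$ and $\mathrm{rej}_\kappa(p)\ge1-\delta'$ for all $p\in\mathcal P$ with $\mathrm{TV}(p,u)\ge\varepsilon$. The log-odds then differ by at least $L$. ∎

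## S2 Proof of Theorem 11

**Upper bound.** Define distributions on $[n]^2$ by $q_{xy}=\nu(x)P(x,y)$ and $p_{xy}=\nu(x)Q(x,y)$. Then $\mathrm{TV}(p,q)=\mathrm{dist}(P,Q)$. Build the machine of §4.2 on these $n^2$ symbols from the following gates, each of which ends on reading a $1$.

- $\mathsf{Is}_{xy}$ waits for $x$ and reads the next symbol $y'$. It draws its outcome with success probability $(\nu(x)\mathbf 1[y'=y]+n^{-2})/2$. If $y'\ne1$, it holds the outcome until the next $1$. It has four states.
- A constant gate, including $\mathsf{Coin}$, waits for $1$ and then draws its outcome. It has one state.
- $\mathsf{Pace}$ waits in turn for $1,2,\dots,n,1$ and then draws a fair outcome. It has $n+1$ states.

Suppose that $Q$ is irreducible. The first gate run ends in finite mean time and does not affect the long-run rate. Every later run begins just after a $1$, so the runs are independent by the strong Markov property. The gate $\mathsf{Is}_{xy}$ succeeds with probability $(p_{xy}+n^{-2})/2$. All mean durations are finite, and on any input $\mathsf{Pace}$ ends no earlier than the other gates would. Proposition 6 and the calculation of §4.2 therefore apply.

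Suppose that $Q$ is reducible, so that $Q\ne P$ and $Q$ has a nonempty proper closed set. If one run of $\mathsf{Pace}$ ends, the trajectory has entered that set, and no later run of $\mathsf{Pace}$ can end. Since $\ell\ge2$, the machine stays in the rejecting mode forever.

We have $n^2\le\Gamma=O(\sigma')$. The copies of $\mathsf{Pace}$ use $O(n\log\Gamma)=O(\Gamma)$ states, so the total is $O(\sigma')$.

**Lower bound.** Split $[n]$ into sets $Y$ and $Y'$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $P$ be the simple random walk on the complete bipartite graph between them.

For a distribution $p$ on $Y\times Y'$ with first marginal $p_Y$, define a chain $Q_p$ as follows. From any symbol of $Y'$ it moves according to $p_Y$. From $x\in Y$ it moves according to $p(\cdot\mid x)$, taken uniform on $Y'$ if $p_Y(x)=0$. Started from $p_Y$, its trajectory is a concatenation of independent pairs with law $p$. If $p$ is uniform, then $Q_p=P$.

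Writing $u$, $u_Y$ and $u_{Y'}$ for the uniform laws on $Y\times Y'$, $Y$ and $Y'$, the triangle inequality gives

$$
\mathrm{TV}(p,u)\le\mathrm{TV}(p_Y,u_Y)+\frac1{|Y|}\sum_{x\in Y}\mathrm{TV}\big(p(\cdot\mid x),u_{Y'}\big)=2\,\mathrm{dist}(P,Q_p).
$$

Take a tester for $P$ with $S$ states. On a sample $(x,y)$, feed it $x$ and then $y$. Store the resulting state together with one of the two verdicts just produced, chosen by a fair coin, and display that verdict. The new machine has $2S$ states and the same rejection rate. It tests uniformity at distance $2\varepsilon\le1/4$ on $|Y||Y'|\ge n^2/5$ symbols. Part 1 of Theorem 3 gives $S=\Omega(\sigma')$. ∎
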